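\documentclass[pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\Ef}{\mathsf E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}

\begin{document}
\title{The Double-Descent Peak of Product, Commuting and Locally Randomized
Shallow Quantum Kernels: Exact Height and Limit Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the test risk of quantum kernel ridge regression at the interpolation peak, where the sample size differs from the effective feature dimension $p$ by a fixed integer and the ridge is zero or of critical size. The risk, divided by $\sigma^2p\chi$, converges in law to a universal random variable without atoms. Here $\sigma^2$ is the label noise variance, and $\chi$ is computed from Tyler's reweighting of the features. The theorem assumes a target of squared norm $o(p)$, a moment bound on pairwise overlaps, a weak spectral gap, and that two covariance matrices have no dominant eigenvalue. It does not assume concentration of quadratic forms. We verify the conditions on the features for nondegenerate product encodings, for constant-depth entangling circuits with independent angles and a final layer of Haar-distributed single-qubit rotations, and for accurate $6$-designs. Commuting encodings with bounded frequencies and uniform inputs are covered under a mild bound on the smallest covariance eigenvalue. For the tensor product ansatz with a fixed non-atomic angle law, $\chi$ grows exponentially in the number of qubits unless the first two Fourier coefficients of that law vanish. Gaussian features with the same covariance then underestimate the ridgeless peak by exactly this factor.
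\end{abstract}
\maketitle

\section{Introduction}
A linear model with $p$ features generalizes badly when it is fitted to about $p$ noisy samples with little regularization. This peak is the defining feature of double descent~\cite{belkin}, and it appears in quantum kernel methods~\cite{kempkes,KNT}. We ask how high the peak is for a given circuit and input distribution, and how much regularization is needed to lower it.

\subsection{The Interpolation Peak in Classical Machine Learning}
Away from the ridgeless peak, the risk of ridge regression with sufficiently concentrated features has a \emph{deterministic equivalent}, which sees the features only through their covariance~\cite{hastie,MS}. Near the peak, Holzm\"uller~\cite{holz} proved a distribution-free lower bound on the expected ridgeless risk.

The risk at the peak is governed by the few smallest singular values of a nearly square matrix. Their limit law is known for Gaussian entries~\cite{edelman,RR}, and Tao and Vu~\cite{TV} proved that it is universal for independent entries. H\"aggblom~\cite{hagg} obtained small-ball asymptotics after an arbitrary deterministic linear transformation. For nonlinearly dependent coordinates, Ma and Misiakiewicz~\cite{MM} proved an optimal local law. It requires concentration of quadratic forms and applies away from the origin of the spectrum.

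\subsection{The Interpolation Peak in Quantum Machine Learning}
Kempkes \emph{et al.}~\cite{kempkes} explained why quantum kernels have a peak. Kamisoyama, Nagano and Terashi~\cite{KNT} derived a deterministic equivalent for quantum kernel ridge regression (QKRR) and used it to describe the peak. Meyer \emph{et al.}~\cite{meyer} obtained the usual underparameterized curve under conditions on quadratic forms and inverse moments. Two gaps remain.

\paragraph{Regularization\,:} The theorem of Ref.~\cite{KNT} keeps the ridge $\lambda>0$ fixed. As its authors show, the variance term then tends to zero for every pure-state kernel. The peak therefore lies outside the proved range.

\paragraph{Dependence\,:} Quantum features have exponentially many coordinates but depend on few inputs. After whitening, their quadratic forms need not concentrate. For a product encoding, a form acting on one qubit has fluctuations of constant relative size, and even the norm of the feature vector can fail to concentrate. The spectral results on random product states in Refs.~\cite{AHH,CYY} let the local dimension grow and do not resolve the smallest singular values of square matrices.

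\subsection{Our Contributions}
\begin{enumerate}
\item \textbf{Law of the Peak (Section~\ref{sec:main}):} Under Assumptions~\ref{as:1} and~\ref{as:2}, we find the limit law of the risk for a fixed offset $N-p$, with its exact scale and the critical size of the ridge. No deterministic equivalent exists in this window. We also extend the Tao--Vu theorem to i.i.d.\ rows satisfying Assumption~\ref{as:1}, whose overlap exponent is optimal.
\item \textbf{Quantum Feature Maps (Section~\ref{sec:maps}):} We verify the assumptions for four families of encodings. One consists of constant-depth entangling circuits followed by random local rotations, for which we do not even have a formula for the correct normalization.
\item \textbf{Failure of Gaussian Equivalence (Section~\ref{sec:tpa}):} For the tensor product ansatz with i.i.d.\ non-atomic angles, we determine exactly when the Gaussian prediction of the ridgeless peak is correct. In all other cases we identify the exponential factor by which it fails.
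\end{enumerate}
Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:conc} discusses limitations. The proofs are in the appendices.

\section{Problem Setup}\label{sec:setup}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $X^+$ for the pseudoinverse. All limits are along a sequence of models with $p\to\infty$.

\subsection{Quantum Kernel Ridge Regression}
We use the model of Ref.~\cite{KNT}. A random input $u$ is encoded in a pure $n$-qubit state $\rho(u)$, and the kernel is $\Tr[\rho(u)\rho(u')]$. Let $x\in\R^p$ be the vector of normalized Pauli coefficients of $\rho(u)$, restricted to the span of its support. Then $|x|=1$, and $\Sigma:=\E xx\T$ is positive definite with trace one.

The matrix $X\in\R^{N\times p}$ has i.i.d.\ rows $x_i\T$. The labels are $\theta_*\cdot x_i$ plus independent centered noise of fixed variance $\sigma^2>0$. The estimator applies $(X\T X+N\lambda)^{-1}X\T$ to the labels, where this matrix means $X^+$ if $\lambda=0$. Conditionally on $X$, the test risk averaged over the noise is
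\begin{equation}
R_\lambda=\mathcal B_\lambda+\mathcal V_\lambda+\sigma^2,\qquad
\mathcal V_\lambda=\sigma^2\big\|\Sigma^{1/2}(X\T X+N\lambda)^{-1}X\T\big\|_F^2 .
\label{eq:risk}
\end{equation}
The bias satisfies $0\le\mathcal B_\lambda\le\|\Sigma\|\,|\theta_*|^2\le|\theta_*|^2$.

\subsection{Reweighted Feature Vectors}
A \emph{weight} is a function $w(u)>0$ with $\E w=1$. Given a weight, define
\begin{equation}
\Sigma_w:=\E[w\,xx\T],\qquad v:=\sqrt w\,(p\Sigma_w)^{-1/2}x,\qquad
\chi:=\frac1p\Tr[\Sigma_w^{-1}\Sigma].
\end{equation}
Then $\E vv\T=I/p$. The choice $w=1$ is ordinary whitening and gives $\chi=1$.

Suppose that every linear hyperplane has probability zero. Then there is exactly one weight for which $|v|=1$ almost surely~\cite{tyler,DT}. We call it \emph{Tyler's weight}; the resulting normalization is also known as radial isotropic position~\cite{forster}. For this weight,
\begin{equation}
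\chi=\E[1/w]\ge1,
\end{equation}
with equality exactly when $x\T\Sigma^{-1}x$ is almost surely constant. Input-dependent weights of a similar kind occur in the replica theory of Malzahn and Opper~\cite{MO}.

\subsection{Assumptions}
\begin{assumption}\label{as:1}
We have $\E vv\T=I/p$. There are a fixed $c>0$, a fixed even integer $r$, and $g=p^{-o(1)}$ in $(0,1]$ such that, with $v'$ an independent copy of $v$:
\begin{itemize}
\item[(A1)] $\big||v|^2-1\big|\le p^{-c}$ almost surely;
\item[(A2)] $\E(v\cdot v')^r\le p^{-2-c}$;
\item[(A3)] $p\Var(v\T Fv)\le(1-g)\|F\|_F^2$ for every symmetric $F$.
\end{itemize}
\end{assumption}
Every isotropic unit vector satisfies (A3) with $g=0$, because $(v\T Fv)^2\le|Fv|^2$. Thus (A3) asks for only a slight improvement on a trivial bound. By comparison, the condition in Ref.~\cite{meyer} amounts to $1-g=o(1)$, and the one in Ref.~\cite{MM} implies $1-g\le p^{-1+o(1)}$. Related expansion conditions appear in the analysis of Tyler's estimator~\cite{FM}.

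\begin{assumption}\label{as:2}
Both $A_1:=\Sigma_w^{-1}$ and $A_2:=\Sigma_w^{-1/2}\Sigma\Sigma_w^{-1/2}$ satisfy $\|A_i\|\le p^{-c}\Tr A_i$.
\end{assumption}

\section{Limit Law of the Test Risk}\label{sec:main}
\subsection{The Gaussian Hard Edge}
Fix an integer $a$. Take an $(s+a)\times s$ standard real Gaussian matrix, and let $\zeta_{1,s}<\zeta_{2,s}<\cdots$ be $s$ times its nonzero squared singular values. By Theorem~1 of Ref.~\cite{RR}, any fixed number of these converge jointly in law, as $s\to\infty$, to points $0<\zeta_1<\zeta_2<\cdots$. Their law depends only on $|a|$.

Delete $k_0\ge2$ lines along the shorter dimension of the matrix. Interlacing and the mean of the inverse Wishart distribution give
\begin{equation}
\E\sum_{k>k_0}\zeta_{k,s}^{-1}\le\frac1{k_0-1}.\label{eq:tail}
\end{equation}
Hence $(\zeta_{k,s}^{-1})_k$ converges in law in $\ell^1$, and
\begin{equation}
\Xi_a(\tau):=\sum_{k\ge1}\frac{\zeta_k}{(\zeta_k+\tau)^2},\qquad\tau\ge0,
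\end{equation}
is almost surely finite and positive.

\begin{lemma}\label{lem:atom}
The law of $\Xi_a(\tau)$ has no atoms.
\end{lemma}
\begin{proof}
Given the other points, $\zeta_{1,s}$ has density proportional to $t^{(|a|-1)/2}e^{-t/2s}\prod_{k\ge2}(1-t/\zeta_{k,s})$ on $(0,\zeta_{2,s})$. This law depends continuously on $1/s$ and on $(\zeta_{k,s}^{-1})_{k\ge2}\in\ell^1$. So $\zeta_1$ has a conditional density too. The map $t\mapsto t/(t+\tau)^2$ is at most two-to-one.
\end{proof}

\subsection{The Risk at the Peak}
\begin{theorem}[Law of the Peak]\label{thm:main}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold for some weight, and that $|\theta_*|^2=o(p)$. Let $N=p+a$ with $a\in\mathbb Z$ fixed, and let $\lambda=\lambda_p\ge0$ satisfy
\begin{equation}
N\lambda\Tr\Sigma_w^{-1}\longrightarrow\tau\in[0,\infty).
\end{equation}
Then
\begin{equation}
\frac{R_\lambda}{\sigma^2\,p\,\chi}\;\longrightarrow\;\Xi_a(\tau)\qquad\text{in law.}
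\end{equation}
If $\lambda=0$ and $a\ge0$, the condition on $A_1$ is not needed.
\end{theorem}

The same proof gives a statement about general random matrices.

\begin{theorem}[Hard-Edge Universality]\label{thm:rmt}
Fix $a\in\mathbb Z$, and let $V\in\R^{(p+a)\times p}$ have i.i.d.\ rows satisfying Assumption~\ref{as:1}. Then $V$ has full rank with probability tending to one. For every fixed $k$, its $k$ smallest nonzero squared singular values, multiplied by $p^2$, converge jointly in law to $(\zeta_1,\dots,\zeta_k)$.
\end{theorem}

\paragraph{No Deterministic Equivalent\,:} By Lemma~\ref{lem:atom}, no deterministic sequence approximates $R_\lambda$ with relative error tending to zero in probability. For $a=0$, Edelman's formula~\cite{edelman} $\PP(\zeta_1\le t)=1-e^{-t/2-\sqrt t}$ shows that $\Xi_0(0)\ge1/\zeta_1$ has infinite mean.

\paragraph{Height and Suppression\,:} The peak has height of order $\sigma^2p\chi$. A ridge $\lambda\ll1/(p\Tr\Sigma_w^{-1})$ leaves its limit law unchanged. Beyond that scale the ridge lowers it, and $\Xi_a(\tau)\downarrow0$ as $\tau\to\infty$.

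\paragraph{Comparison with Gaussian Features\,:} Let $\lambda=0$ and $a\ge0$. Gaussian features with any covariance give $R_0/(\sigma^2p)\to\Xi_a(0)$ in law. The formula of Ref.~\cite{KNT}, extrapolated to this case, gives the variance $\sigma^2p/a$ for $a\ge1$. Neither contains $\chi$.

\paragraph{Sharpness\,:} The exponent $2$ in (A2) is optimal. Let $\sqrt p\,v$ be a uniform word, in $\pm1$ form, of the dual of the extended double-error-correcting BCH code~\cite{MWS}. Its coordinates are $5$-wise independent, so (A1) and (A3) hold. We have $|v\cdot v'|=O(p^{-1/2})$ unless $v=\pm v'$, which has probability $p^{-2}$. Thus $\E(v\cdot v')^6\sim p^{-2}$, and two rows are parallel with probability tending to $1-e^{-1/2}$.

Condition (A3) cannot be dropped either. An equal mixture of the uniform laws on the spheres of two orthogonal half-dimensional subspaces satisfies (A1) and (A2). Its square matrix is singular with probability tending to one.

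\paragraph{Method of Proof\,:} Following Tao and Vu~\cite{TV}, we project the last few rows onto the orthogonal complement of the others. They obtain Gaussian projections from a central limit theorem for independent coordinates. We instead remove one direction at a time and follow the law of a projected sample from dimension $p$ down to bounded dimension. Appendix~\ref{app:slice} shows that a version of Assumption~\ref{as:1} survives this process and that its gap tends to one. Appendix~\ref{app:gauss} shows that the process then erases every non-Gaussian moment. Appendix~\ref{app:inv} recovers $X^+$ and the risk.

\section{Application to Quantum Feature Maps}\label{sec:maps}
\subsection{Four Families of Encodings}
\begin{theorem}\label{thm:maps}
Let $K$ and $L$ be fixed. Assumptions~\ref{as:1} and~\ref{as:2} hold for large $p$ in each of the following cases.
\begin{enumerate}
\item[(a)] \textbf{Product encodings.} Here $\rho(u)=\bigotimes_{j=1}^n\rho_1(u_j)$, where the $u_j$ are i.i.d.\ and neither $\rho_1$ nor their law depends on $n$. The one-site effective dimension is at least two, and one-site hyperplanes have probability zero. With Tyler's weight, $\chi=\chi_1^n$, where $\chi_1$ is the one-site value.
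\item[(b)] \textbf{Shallow entangling circuits.} The state is $(\bigotimes_jR_j)\,U(\theta)|0\rangle$, and the input is $u=(\theta,R_1,\dots,R_n)$. The circuit $U$ has depth at most $L$ and any connectivity. Each gate acts on at most two qubits and is either fixed or a Pauli rotation $e^{-i\theta_kP/2}$. Each angle is used at most $K$ times, and its density modulo $2\pi$ lies in $[1/K,K]$. Each $R_j$ is Haar distributed on $SU(2)$, and all input components are independent. We use Tyler's weight.
\item[(c)] \textbf{Commuting encodings.} The state is $e^{-i\sum_ju_jH_j}|\psi_0\rangle$, with any $|\psi_0\rangle$ and with $u$ uniform on $[0,2\pi)^d$. The $H_j$ commute, and their eigenvalue differences are integers in $[-K,K]$. The smallest eigenvalue of $\Sigma$ is at least $p^{-2+c}$; this is used only for the condition on $A_1$. Here $w=1$ and $\chi=1$.
\item[(d)] \textbf{Approximate designs.} $\E\rho^{\otimes6}$ is within $2^{-C_0n}$ of its Haar value in trace norm, for a sufficiently large absolute constant $C_0$. Here $w=1$ and $\chi=1$.
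\end{enumerate}
\end{theorem}
Case (d) includes one-dimensional random circuits of depth $O(n)$ whose inputs specify independent Haar two-qubit gates~\cite{BHH}. The proof is in Appendix~\ref{app:maps}.

\subsection{The Tensor Product Ansatz}\label{sec:tpa}
The tensor product ansatz (TPA) prepares $\bigotimes_jR_X(\theta_j)|0\rangle$. Up to a sign, its one-site feature vector is $(1,\cos\theta,\sin\theta)/\sqrt2$.

\begin{corollary}\label{cor:tpa}
Consider the TPA with $N=3^n+a$, $a$ fixed, and $|\theta_*|^2=o(3^n)$.
\begin{enumerate}
\item[(i)] Let the angles be i.i.d.\ with a fixed non-atomic law. Then $R_0/(\sigma^2(3\chi_1)^n)\to\Xi_a(0)$ in law. We have $\chi_1=1$ if $\E e^{i\theta}=\E e^{2i\theta}=0$, and $\chi_1>1$ otherwise. In particular, $\chi_1>1$ for Gaussian angles of any fixed variance.
\item[(ii)] For Cauchy angles of scale $\varsigma$, $\chi_1=t(3t^2-1)/2$ with $t=\coth\varsigma$.
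\item[(iii)] In the synthetic TPA model of Ref.~\cite{KNT}, the angles are $\mathcal N(0,2n^2)$. If $30^n\lambda\to\tau<\infty$, then $R_\lambda/(\sigma^23^n)\to\Xi_a(\tau)$ in law.
\end{enumerate}
\end{corollary}
For standard Cauchy angles, $\chi_1\approx2.74$. The peak then grows like $8.2^n$, whereas Gaussian equivalence predicts $3^n$.

In the five-qubit TPA experiment of Ref.~\cite{KNT}, the smallest ridge $\lambda=10^{-10}$ corresponds to $\tau\approx2.4\times10^{-3}$. This lies inside the window where the limiting risk is random. That may account for part of the weaker agreement reported there for the TPA, although our asymptotic result gives no error bound at $n=5$.

\section{Conclusion}\label{sec:conc}
\paragraph{Summary of Contributions\,:} For the encodings of Theorem~\ref{thm:maps}, the double-descent peak has a single limit law. The circuit and the data enter through two numbers: $p\chi$ sets the height, and $p\Tr\Sigma_w^{-1}$ sets the inverse of the critical ridge. Both involve the reweighted covariance $\Sigma_w$.

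\paragraph{Limitations\,:} We keep $a$ and $\tau$ finite, prove no convergence rate, and assume exact kernel values. Case (b) needs the final Haar layer. The hardware-efficient ansatz of Ref.~\cite{KNT}, which re-uploads the same inputs in $n$ layers, is not covered.

\paragraph{Future Directions\,:} It would be useful to compute the growth rate of $\chi$ for entangling circuits, and to find how far from $N=p$ this correction persists.

\appendix
\section{Removing One Direction at a Time}\label{app:slice}
In Appendices~\ref{app:slice}--\ref{app:inv}, Assumption~\ref{as:1} holds and $p$ is large. Constants $C$ may depend on fixed parameters and moment orders, but not on $p$ or the levels $S,s$. All levels are at least a large constant $s_0$.

We may assume $c\le1/2$. We may also assume that $v$ is symmetric, since random signs on the rows change neither the singular values nor $\mathcal V_\lambda$. Jensen's inequality gives $\E(v\cdot v')^r\ge p^{-r/2}$, so $r\ge6$.

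\subsection{Definitions}
Fix an even $m\ge16r/c$, and put
\[
\gamma:=\frac c{8m},\qquad\epsilon_S:=S^{-c/(2r)},\qquad
\pi_S:=\frac1{1+g\sqrt{p/S}},\qquad\beta_S:=\pi_S^{1/2}+S^{-\gamma/4}.
\]
Then $\epsilon_S\le S^{-4\gamma}$. Since $g=p^{-o(1)}$, we also have $1-\pi_S\ge2S^{-\gamma/2}$ for $s_0\le S\le p$.

The level $S$ decreases from $p$. Let $\cF_S$ be generated by the first $p-S$ samples. Let $W_S$ be the orthogonal complement of $v_1,\dots,v_{p-S}$, with projection $\Pi_S$. For a fresh sample, set
\[
y:=\sqrt{p/S}\,\Pi_Sv,\qquad q:=|y|^2,\qquad e:=q-1,\qquad\hat y:=y/|y|,
\]
with $\hat y=0$ if $y=0$. The symbol $\Ef$ averages over fresh samples with $\cF_S$ fixed. When $\dim W_S=S$, we have $\Ef yy\T=I/S$ on $W_S$ and $\Ef e=0$.

A sample is \emph{regular} if $|e|\le S^{-\gamma}$. Put $b:=\hat y$ for a regular sample and $b:=0$ otherwise. Level $S$ is \emph{good} if
\begin{align}
\Ef(y\cdot y')^r&\le S^{-2-c/2},\tag{G1}\\
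\Ef e^m&\le S^{-1-c/4},\tag{G2}\\
\vartheta_S:=S\sup_{\|F\|_F=1}\Var(y\T Fy\mid\cF_S)&\le\pi_S+S^{-\gamma/2}.\tag{G3}
\end{align}
Level $p$ is good. Let $\cA_S\in\cF_S$ be the event that levels $p,\dots,S$ are good and that every sample removed so far was regular at its level. On $\cA_S$, $\dim W_S=S$.

\subsection{Estimates at a Good Level}
\begin{lemma}\label{lem:static}
On $\cA_S$, the following hold.
\begin{enumerate}
\item[(i)] For unit $h$, $\Ef(h\cdot y)^4\le\epsilon_S/S$ and $\Ef(h\cdot b)^4\le4\epsilon_S/S$.
\item[(ii)] A sample is irregular with probability at most $S^{-1-c/8}$. The matrix $A:=S\,\Ef bb\T$ satisfies $I-A=S\,\Ef[e\,bb\T]+A'$, with $A'\succeq0$ and $\Tr A'\le CS^{-c/8}$. Moreover, $\|I-A\|\le CS^{-\gamma}$.
\item[(iii)] For $t\in\{b,\hat y\}$ and symmetric $F$ on $W_S$,
\[
\|t\T Ft-y\T Fy\|_{L^2}\le CS^{-1/2-\gamma}\|F\|_F,\qquad
\|t\T Ft-\Tr F/S\|_{L^2}\le C\beta_SS^{-1/2}\|F\|_F .
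\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By (G1), $\Ef(h\cdot y)^r\le\|\Ef y^{\otimes r}\|_F\le S^{-1-c/4}$. Apply H\"older's inequality with $\Ef(h\cdot y)^2\le1/S$. For $b$, use $q\ge1/2$ on regular samples.

(ii) On irregular samples, $S^\gamma|e|>1$ and $(1+q)^2\le9(S^\gamma|e|)^m$. So (G2) gives the probability bound and
\begin{equation}
\Ef[(1+q)^2;\text{irregular}]\le9S^{-1-c/8}.\label{eq:irr}
\end{equation}
On regular samples, $yy\T=(1+e)bb\T$. Take $A'=S\,\Ef[yy\T;\text{irregular}]$ and note that $A\preceq2I$.

(iii) Since $\vartheta_S\le1$, we have $\Ef(y\T Fy)^2\le2\|F\|_F^2/S$. The first difference is at most $2S^{-\gamma}|y\T Fy|$ on regular samples and $(1+q)\|F\|_F$ otherwise. Use Eq.~\eqref{eq:irr}, and then (G3).
\end{proof}

Let $b$ now come from the next sample, and let $\Ef_b$ average over it. A superscript $*$ marks a quantity computed from $y^*:=\sqrt{S/(S-1)}\,(I-bb\T)y$. If that sample is regular, this is the quantity at level $S-1$.

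We write $\tr T$ for the contraction of two indices of a symmetric tensor. For a mean-zero $f\in L^2$ of one sample, put $F_f:=\Ef[f\,yy\T]$. Define the positive operator $M_S$ on such functions by $\langle f,M_Sf\rangle=S\|F_f\|_F^2$. By duality, $\|M_S\|=\vartheta_S$.

\begin{lemma}[One Step]\label{lem:step}
On $\cA_S$, the following hold.
\begin{enumerate}
\item[(i)] For a symmetric tensor $T$ of order $\ell\ge2$ on $W_S$,
\[
\Ef_b\|(I-bb\T)^{\otimes\ell}T\|_F^2\le\Big(1-\frac{\ell-C\beta_S}S\Big)\|T\|_F^2+\binom\ell2\frac{\|\tr T\|_F^2}{S^2}.
\]
\item[(ii)] For even $k\ge m$, $\;\Ef_b\Ef(e^*)^k\le(1+C\beta_S^{2/k}/S)\,\Ef e^k+CS^{-2-c/2}$.
\item[(iii)] We have $M^*\preceq(\pi_{S-1}/\pi_S)M_S+CS^{-1-\gamma}I+\xi_S$. Here $\Ef_b\xi_S=0$, $\|\xi_S\|\le C\epsilon_S$ and $\|\Ef_b\xi_S^2\|\le C\epsilon_S/S$. The range of $\xi_S$ lies in the span of the centered quadratic forms on $W_S$.
\end{enumerate}
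\end{lemma}
\begin{proof}
(i) Let $P_i$ be $bb\T$ acting on index $i$. These projections commute, so
\[
\prod_i(I-P_i)\preceq I-\sum_iP_i+\sum_{i<j}P_iP_j .
\]
Lemma~\ref{lem:static}(ii) gives $\Ef_b\langle T,P_iT\rangle\ge(1-CS^{-\gamma})\|T\|_F^2/S$. Lemma~\ref{lem:static}(iii) and $|\Tr F|\le\sqrt S\|F\|_F$ give
\[
\Ef_b(b\T Fb)^2\le(\Tr F)^2/S^2+C\beta_S\|F\|_F^2/S .
\]
Summing this over the matrix slices of $T$ bounds $\Ef_b\langle T,P_iP_jT\rangle$.

(ii) We have $e^*=e+\Delta$ with $\Delta=(q-S(y\cdot b)^2)/(S-1)$. For any fixed $y\in W_S$,
\begin{equation}
\Ef_b\Delta=\frac{y\T(I-A)y}{S-1},\qquad\Ef_b\Delta^2\le\frac{Cq^2\epsilon_S}S .\label{eq:inc}
\end{equation}
We estimate the terms of $(e+\Delta)^k\le e^k+ke^{k-1}\Delta+Ce^{k-2}\Delta^2+C\Delta^k$.

\emph{Linear term.} Define $(\mathcal Mf)(y):=S\,\Ef'[(\hat y\cdot b')^2f']$, where primes denote a second fresh sample. Then
\[
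y\T(I-A)y=(1+e)\mathcal Me+y\T A'y,\qquad|\mathcal Me|\le2S^{-\gamma}.
\]
Define maps from symmetric matrices to $L^2$ by $J_tF:=\sqrt S\,t\T Ft$ and $J_0F:=\Tr F/\sqrt S$. Then $\mathcal M=J_{\hat y}J_b^\dagger$, $\Ef=J_0J_0^\dagger$ and $\|J_0\|=1$. By Lemma~\ref{lem:static}(iii), $\mathcal M-\Ef$ has norm at most $C\beta_S$ on $L^2$. Its norm on $L^\infty$ is at most $3$. Since $\Ef e=0$, the Riesz--Thorin theorem gives $\|\mathcal Me\|_k\le C\beta_S^{2/k}\|e\|_k$. Therefore
\[
|\Ef[e^{k-1}(1+e)\mathcal Me]|\le C\beta_S^{2/k}\Ef e^k .
\]
With $t=\Tr A'$, Young's inequality gives $|e|^{k-1}y\T A'y\le te^k+t^{1/2}(e^k+t^{k/2})$. Here $t^{k/2}\le CS^{-2}$.

\emph{Quadratic term.} Similarly, $e^{k-2}q^2\epsilon_S\le C\epsilon_S^{1/2}(e^k+\epsilon_S^{k/4})$, and $\epsilon_S^{k/4}\le S^{-2}$.

\emph{Last term.} We have $\Delta^k\le Cq^kS^{-k}+C(y\cdot b)^{2k}$. On $\{q\le2\}$, the mean of $(y\cdot b)^{2k}$ is at most $C\,\Ef(y\cdot y')^r\le CS^{-2-c/2}$. On $\{q>2\}$, we have $(y\cdot b)^{2k}\le2^ke^k(\hat y\cdot b)^4$, whose mean is at most $C\epsilon_S\Ef e^k/S$. Adding the estimates proves (ii).

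(iii) Expanding $\|(I-bb\T)F_f(I-bb\T)\|_F^2$ gives $M^*=\frac S{S-1}(M_S-Z)$, where
\[
\langle f,Zf\rangle=S\big(2|F_fb|^2-(b\T F_fb)^2\big)\ge0 .
\]
Let $\|f\|_2=1$. Cauchy--Schwarz and Lemma~\ref{lem:static}(i) give $|F_fb|^2\le\epsilon_S/S$, so $\|Z\|\le2\epsilon_S$. Also $\Ef_bZ\preceq4M_S/S$. Thus $\xi_S:=\frac S{S-1}(\Ef_bZ-Z)$ has the stated properties.

Next, $S\|F_f\|_F^2\le1$ and $|\Tr F_f|=|\Ef fe|\le S^{-\gamma}$ by (G2). Lemma~\ref{lem:static}(iii) then gives
\[
S^2\,\Ef_b(b\T F_fb)^2\le\vartheta_S\langle f,M_Sf\rangle+CS^{-\gamma}.
\]
With Lemma~\ref{lem:static}(ii), this yields $S\,\Ef_bZ\succeq(2-\vartheta_S)M_S-CS^{-\gamma}I$. Hence
\[
\Ef_bM^*\preceq\Big(1-\frac{1-\vartheta_S}{S-1}\Big)M_S+CS^{-1-\gamma}I .
\]
Finally, $1-\vartheta_S\ge(1-\pi_S)/2$, and $\pi_{S-1}/\pi_S\ge1-(1-\pi_S)/(2(S-1))$.
\end{proof}

\subsection{The Process Stays Good}
Write $\Phi_S^{(\ell)}:=\Ef(y\cdot y')^\ell=\|\Ef y^{\otimes\ell}\|_F^2$.

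\begin{proposition}\label{prop:good}
We have $\PP(\cA_S)\ge1-CS^{-c/8}$. For even $k\ge m$, even $\ell\ge2$, and fixed $h,h'\in\R^p$,
\begin{align}
\E[\Ef e^k;\cA_S]&\le C/S,\label{eq:emom}\\
\E[\Phi_S^{(\ell)};\cA_S]&\le C\big(p^{c/8}\Phi_p^{(\ell)}+S^{-(\ell-1)/2+c/8}\big),\label{eq:phimom}\\
\E\big[\big(\tfrac pS\,h\T\Pi_Sh'-h\cdot h'\big)^2;\cA_S\big]&\le CS^{-\gamma}|h|^2|h'|^2 .\label{eq:fixed}
\end{align}
\end{proposition}
\begin{proof}
\emph{A maximal inequality.} Fix $\kappa,C_1>0$, and let $\Gamma_S:=\prod_{j\le S}(1+C_1\beta_j^\kappa/j)$. Since $\pi_j\le\min\{1,\sqrt{j/(g^2p)}\}$,
\[
\log\Gamma_S\le C+C\log_+\big(S/(g^2p)\big).
\]
The last term vanishes unless $S\ge p^{1-o(1)}$, and it is always $o(\log p)$. So $1\le\Gamma_S\le CS^{c/8}$.

Suppose that nonnegative adapted variables satisfy $\E[Y_{S-1}\mid\cF_S]\le(1+C_1\beta_S^\kappa/S)Y_S+\eta_S$. Optional stopping applied to $\Gamma_SY_S$ shows that $\E Y_S$ and $t\,\PP(\max_{j\ge S}Y_j>t)$ are both at most
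\begin{equation}
C\Big(p^{c/8}Y_p+\sum_{j>S}j^{c/8}\,\E\eta_j\Big).\label{eq:max}
\end{equation}
In each application we set $Y_{S-1}=0$ unless $\cA_S$ holds and the next sample is regular. This keeps the value at the first level that is not good.

\emph{Condition (G2).} Take $Y_S=\Ef e^k$, so that $Y_p\le p^{-ck}$. By Lemma~\ref{lem:step}(ii), the bound~\eqref{eq:max} is at most $CS^{-1-3c/8}$. This proves Eq.~\eqref{eq:emom}. With $k=m$, it shows that the process stops through (G2) at a level in $[S,2S)$ with probability at most $CS^{-c/8}$.

\emph{Condition (G1).} Let $T=\Ef y^{\otimes\ell}$ and $Q=(\Ef q^{\ell/2})^2$. H\"older's and Young's inequalities give
\[
S^{-1}\|\tr T\|_F^2=S^{-1}\Ef[qq'(y\cdot y')^{\ell-2}]\le S^{-1}Q^{2/\ell}(\Phi_S^{(\ell)})^{1-2/\ell}
\le S^{-1/\ell}\Phi_S^{(\ell)}+QS^{-(\ell-1)/2}.
\]
The rescaling factor $(S/(S-1))^\ell$ cancels the term $-\ell/S$ in Lemma~\ref{lem:step}(i). So Eq.~\eqref{eq:max} applies to $\Phi_S^{(\ell)}$, with a small $\kappa$ and $\eta_S=CQS^{-(\ell+1)/2}1_{\cA_S}$. By Eq.~\eqref{eq:emom}, $\E[Q;\cA_S]\le C$. This proves Eq.~\eqref{eq:phimom}. For $\ell=r\ge6$, the probability of stopping through (G1) in $[S,2S)$ is at most
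\[
CS^{2+c/2}\big(p^{-2-7c/8}+S^{-5/2+c/8}\big)\le CS^{-3c/8}.
\]

\emph{Condition (G3).} Set $\xi_j=0$ outside $\cA_j$. If $\cA_{S+1}$ holds and the next sample is regular, iterating Lemma~\ref{lem:step}(iii) gives
\[
M_S\preceq(\pi_S+CS^{-\gamma})I+\sum_{j>S}\frac{\pi_S}{\pi_{j-1}}\,\xi_j .
\]
The coefficients are deterministic and at most one. Split the sum into blocks $(J,2J]$ with $J=2^iS$. Conditionally on its start, each block is a martingale in a space of dimension at most $4J^2$. Its increments and its predictable quadratic variation have norm at most $C\epsilon_J$.

The matrix Freedman inequality~\cite{tropp} bounds the probability of an eigenvalue above $t$ by $d\exp(-t^2/(2\nu+2Rt/3))$, for dimension $d$, increment bound $R$ and variation bound $\nu$. So the block exceeds $J^{-\gamma}$ with probability at most $4J^2e^{-J^\gamma/C}$. Outside these events, $\vartheta_S\le\pi_S+CS^{-\gamma}$, which implies (G3).

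Summing these failure probabilities and those of Lemma~\ref{lem:static}(ii) proves the bound on $\PP(\cA_S)$.

\emph{Fixed vectors.} For unit $h$, let $Y_S=(\frac pS|\Pi_Sh|^2-1)^2$. Equation~\eqref{eq:inc} and $\|I-A\|\le CS^{-\gamma}$ give $\E[Y_{S-1}\mid\cF_S]\le Y_S+CS^{-1-\gamma}(1+Y_S)$. Since $Y_p=0$, we get $\E Y_S\le CS^{-\gamma}$. Polarization proves Eq.~\eqref{eq:fixed}.
\end{proof}

\section{The Projected Samples Become Gaussian}\label{app:gauss}
Let $\nu_S$ be the conditional law of $z:=\sqrt p\,\Pi_Sv=\sqrt S\,y$ given $\cF_S$. Let $\mathbf g$ be a standard Gaussian vector in $W_S$.

\begin{proposition}\label{prop:gauss}
There is a sequence $S_*=S_*(p)\to\infty$ such that the Prokhorov distance between $\nu_{S_*}$ and the standard Gaussian law on $W_{S_*}$ tends to zero in probability.
\end{proposition}
\begin{proof}
Fix an even $\ell$, and let $T_S:=\Ef z^{\otimes\ell}-\Ef\mathbf g^{\otimes\ell}$. A projection of a standard Gaussian vector is standard Gaussian. Hence $T_{S-1}=(I-bb\T)^{\otimes\ell}T_S$ on regular steps.

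Identify symmetric tensors with homogeneous polynomials. The operator $\binom\ell2\tr^\dagger\tr$ becomes $\frac12|z|^2\nabla^2$. On $|z|^{2j}$ times the harmonic polynomials of degree $\ell-2j$, it has eigenvalue $j(S+2\ell-2j-2)\le jS+\ell^2$. Let $T^{\rm rad}$ be the component with $j=\ell/2$. Then
\[
\binom\ell2\|\tr T\|_F^2\le\big((\ell/2-1)S+\ell^2\big)\|T\|_F^2+S\|T^{\rm rad}\|_F^2 .
\]
Define
\[
D_S:=\limsup_{p\to\infty}S^{-\ell/2}\,\E[\|T_S\|_F^2;\cA_S],\qquad
D_S^{\rm rad}:=\limsup_{p\to\infty}S^{-\ell/2}\,\E[\|T_S^{\rm rad}\|_F^2;\cA_S].
\]
For fixed $S$, $\beta_S\to S^{-\gamma/4}$ as $p\to\infty$. So Lemma~\ref{lem:step}(i) yields
\begin{equation}
D_{S-1}\le\Big(1-\frac1S+CS^{-1-\gamma/4}\Big)D_S+\frac{D_S^{\rm rad}}S .\label{eq:D}
\end{equation}
We need two bounds. First, $\Phi_p^{(\ell)}\le C/p$ and $\|\Ef\mathbf g^{\otimes\ell}\|_F^2\le CS^{\ell/2}$, so Eq.~\eqref{eq:phimom} gives $D_S\le CS^{3/4}$. Second,
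\[
T_S^{\rm rad}=\Big(\frac{S^{\ell/2}\,\Ef q^{\ell/2}}{\Ef|\mathbf g|^\ell}-1\Big)\Ef\mathbf g^{\otimes\ell},
\]
so Eq.~\eqref{eq:emom} gives $D_S^{\rm rad}\to0$ as $S\to\infty$.

Iterating Eq.~\eqref{eq:D} from a level $S'>S$ gives
\[
D_S\le C(S/S')D_{S'}+C\sup_{j>S}D_j^{\rm rad}.
\]
Letting $S'\to\infty$ and then $S\to\infty$ shows that $D_S\to0$. Now use Eq.~\eqref{eq:D} again, with $D_S^{\rm rad}\le D_S$. This gives $D_S\le CD_{S'}$ for every $S'>S$. Therefore $D_S=0$ for every fixed $S\ge s_0$.

Odd moments vanish by symmetry. So for fixed $S$, all moments of $\nu_S$ converge in probability to the Gaussian moments on $\cA_S$. The method of moments gives convergence in Prokhorov distance on that event. Proposition~\ref{prop:good} and a diagonal choice of $S_*$ complete the proof.
\end{proof}

\section{The Pseudoinverse and the Risk}\label{app:inv}
For quantum features, $\Tr\rho=1$ is a linear functional of $x$. Hence $\sqrt w=|h\cdot v|$ for a fixed $h$, and $\E w=1$ forces $|h|^2=p$. Lemma~\ref{lem:static}(i) at level $p$ and Cauchy--Schwarz give
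\begin{equation}
\E w^2=o(p),\qquad\E[ww'(v\cdot v')^2]\to0 .\label{eq:w}
\end{equation}
For Theorem~\ref{thm:rmt}, take $x=v$ and $w=1$. Then Eq.~\eqref{eq:w} and Assumption~\ref{as:2} are immediate.

A random quantity is \emph{negligible} if it tends to zero in probability when first $p\to\infty$ and then $s\to\infty$. A positive semidefinite matrix $M$ of size $k\in\{s,s+a\}$ is \emph{flat} if $\Tr M/k-1$ and $\|M\|_F/k$ are negligible. By Proposition~\ref{prop:good}, we may work on $\cA_s$.

\subsection{Dual Vectors}
Let $V$ have rows $v_i\T$, let $V_S$ consist of its first $p-S$ rows, and put $D:=\operatorname{diag}(\sqrt{w_i})$. Define the $p\times N$ matrix
\[
L_S:=p^{-1}[V_S^+,\,0]\,D .
\]
Its nonzero columns are $\sqrt{w_i}\,d_i/p$, where $(d_i)$ is the basis dual to the rows of $V_S$ within their span. Hence $\Pi_SL_S=0$, and $(I-\Pi_{S'})L_S=L_{S'}$ for $S'\ge S$.

\begin{lemma}\label{lem:dual}
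We have $\E[\|L_S\|_F^2;\cA_S]\le(1+CS^{-\gamma})/S$. Moreover, $s\|L_s\|_F^2-1$ and $s\|L_s\T L_s\|_F$ are negligible.
\end{lemma}
\begin{proof}
Adding a row $v$ at level $S$ creates the dual vector $d=\Pi_Sv/|\Pi_Sv|^2$. It replaces $d_i$ by $d_i-(v\cdot d_i)d$, where $d\perp d_i$. On a regular step, $|d|^2\le(1+2S^{-\gamma})p/S$. For $t_S:=\sum_iw_i|d_i|^2$, isotropy and $\E w=1$ therefore give
\[
\E[p+t_{S-1};\cA_{S-1}]\le\Big(1+\frac{1+2S^{-\gamma}}S\Big)\E[p+t_S;\cA_S].
\]
Since $t_p=0$ and $\prod_{j=S+1}^p(1+1/j)\le p/S$, the first claim follows.

At level $s$, put $\kappa_i:=s|d_i|^2/p$, so that $s\|L_s\|_F^2=p^{-1}\sum_iw_i\kappa_i$. The number $1/|d_i|$ is the distance from $v_i$ to the span of the other $p-s-1$ rows. Apply Proposition~\ref{prop:good} to those rows, conditionally on sample $i$. It shows that $\kappa_i-1$ is negligible, uniformly in that sample. Hence $p^{-1}\sum_iw_i(1-\kappa_i)_+$ has vanishing mean.

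By Eq.~\eqref{eq:w}, $p^{-1}\sum_iw_i\to1$ in $L^2$. Combine this with the first claim and the identity $|\kappa-1|=\kappa-1+2(1-\kappa)_+$. It follows that
\begin{equation}
p^{-1}\sum_iw_i|\kappa_i-1|\quad\text{is negligible,}\label{eq:L1}
\end{equation}
which proves the second claim.

Finally, $s^2\|L_s\T L_s\|_F^2=p^{-2}\sum_{i,j}w_i\kappa_iw_j\kappa_j\cos^2\angle(d_i,d_j)$. By Eq.~\eqref{eq:L1}, we may replace each $\kappa_i$ by one. For $i\ne j$, the squared cosine equals that between the projections of $v_i$ and $v_j$ off the other rows. By Proposition~\ref{prop:good}, its mean given samples $i$ and $j$ is at most $C(v_i\cdot v_j)^2+o(1)$. Equation~\eqref{eq:w} now controls both the diagonal and the off-diagonal terms.
\end{proof}

Let the columns of $W\in\R^{p\times s}$ be an $\cF_s$-measurable orthonormal basis of $W_s$.

\begin{lemma}\label{lem:flat}
Let $\hat A=pA_i/\Tr A_i$ with $i\in\{1,2\}$. Then $W\T\hat AW$ is flat, and $\|\hat A^{1/2}L_s\|_F$ is negligible.
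\end{lemma}
\begin{proof}
Apply Eq.~\eqref{eq:fixed} to pairs of eigenvectors of $\hat A$, and use $\|\hat A\|_F/p\le p^{-c/2}$. This gives
\[
\E\big[|S^{-1}\Tr(\hat A\Pi_S)-1|+S^{-1}\|\Pi_S\hat A\Pi_S\|_F;\cA_S\big]\le CS^{-\gamma/2},
\]
which proves flatness. With $S_j=\min\{2^js,p\}$, we have the finite sum $L_s=\sum_j\Pi_{S_{j+1}}L_{S_j}$. By Cauchy--Schwarz and Lemma~\ref{lem:dual},
\[
\E[\|\hat A^{1/2}L_s\|_F;\cA_s]\le\sum_j\E\big[\|\Pi_{S_{j+1}}\hat A\Pi_{S_{j+1}}\|_F^{1/2}\|L_{S_j}\|_F;\cA_s\big]\le C\sum_jS_j^{-\gamma/4}\le Cs^{-\gamma/4}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:rmt}}
\textbf{Step 1: An exact formula.} Put
\[
H:=\frac{X^+}{\sqrt{\Tr A_1}},\qquad\tilde\Sigma:=\frac{\Tr A_1}{\Tr A_2}\,\Sigma,\qquad
B:=\Big(\frac{pA_1}{\Tr A_1}\Big)^{1/2},\qquad\tau_p:=N\lambda\Tr A_1 .
\]
Then $B\tilde\Sigma B=pA_2/\Tr A_2$ and $\Tr A_2=p\chi$. The singular value decomposition of $X$ turns Eq.~\eqref{eq:risk} into
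\begin{equation}
\frac{\mathcal V_\lambda}{\sigma^2p\chi}=\big\|\tilde\Sigma^{1/2}H(I+\tau_pH\T H)^{-1}\big\|_F^2 .\label{eq:VH}
\end{equation}
Define the norm $\|H\|_\diamond^2:=\|H\|_F^2+\|\tilde\Sigma^{1/2}H\|_F^2$. On bounded sets, the right side of Eq.~\eqref{eq:VH} is Lipschitz in $(H,\tau_p)$ for this norm, uniformly in the dimension.

Let $V'$ hold the last $s+a$ rows of $V$. Define
\[
Y:=\sqrt{sp}\,V'W,\qquad
Q:=\sqrt{s/p}\,[-V'V_s^+,\,I]\,D,\qquad U:=BW .
\]
The matrix $J:=[V_s^+,0]+\sqrt{sp}\,WY^+[-V'V_s^+,I]$ satisfies $JV=I-\Pi_s+WY^+YW\T$. Hence $VJV=V$.

Since $X=D^{-1}V(p\Sigma_w)^{1/2}$, the matrix $J':=(p\Sigma_w)^{-1/2}JD$ satisfies $XJ'X=X$. So $X^+=(X^+X)J'(XX^+)$. Solving the block equations gives $\ker X=U\ker Y$ and $\ker X\T=Q\T\ker Y\T$. With $P$ and $P'$ the orthogonal projections onto these two spaces,
\begin{equation}
H=(I-P)\,\big(BL_s+UY^+Q\big)\,(I-P').\label{eq:H}
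\end{equation}
By Lemma~\ref{lem:flat}, $\|BL_s\|_\diamond$ is negligible, and $U\T U$ and $U\T\tilde\Sigma U$ are flat.

\textbf{Step 2: Gaussian replacement.} Fix $s$. The rows of $V'$ are independent of $\cF_s$. By Proposition~\ref{prop:gauss}, we can couple $V'$ with a standard Gaussian $(s+a)\times p$ matrix $G$, independent of $\cF_s$, so that $(\sqrt p\,V'-G)\Pi_{S_*}\to0$ in probability.

Write $L_s=\Pi_{S_*}L_s+L_{S_*}$. Given $\cF_s$, both $\sqrt p\,V'L_{S_*}$ and $GL_{S_*}$ have mean squared Frobenius norm $(s+a)\|L_{S_*}\|_F^2$. This tends to zero by Lemma~\ref{lem:dual}. The last $s+a$ columns of $Q$ have mean squared norm $s(s+a)/p$ in total. Hence, in probability on $\cA_s$,
\[
Y-Y_0\to0,\qquad Q-Q_0\to0,\qquad\text{where}\quad Y_0:=\sqrt s\,GW,\quad Q_0:=-\sqrt s\,GL_s .
\]
The matrix $Y_0$ has fixed size and almost surely full rank. So $X$ has full rank with probability tending to one, and the pseudoinverse and kernels of $Y$ approach those of $Y_0$. The norms $\|U\|_\diamond$ and $\|Q_0\|_F$ are tight for fixed $s$.

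Since $W\T L_s=0$, the matrix $Y_0$ is independent of $(\cF_s,Q_0)$. Put $k=s+a$ and $M=sL_s\T L_s$. Given $\cF_s$, the trace of $Q_0Q_0\T$ has mean $k\Tr M$ and variance $2k\|M\|_F^2$. Its squared Frobenius norm has mean $k(\Tr M)^2+k(k+1)\|M\|_F^2$. By Lemma~\ref{lem:dual}, $Q_0Q_0\T$ is flat.

\textbf{Step 3: Reduction to finite rank.} Write $Y_0^+=\sum_k\zeta_{k,s}^{-1/2}\alpha_k(\alpha_k')\T$, and complete both families by bases of the kernels. They can be taken to be independent Haar frames, independent of the singular values and of $(\cF_s,Q_0)$.

For a Haar frame in dimension $k$ and a symmetric matrix $M$,
\[
\E\big(\alpha_i\T M\alpha_j-\delta_{ij}\Tr M/k\big)^2\le C\|M\|_F^2/k^2 .
\]
Fix $k_0$, and consider the indices $k\le k_0$ together with the $|a|$ kernel indices. By flatness, the following hold up to negligible errors:
\begin{itemize}
\item the vectors $U\alpha_k$ are orthonormal, both in the Euclidean inner product and in that of $\tilde\Sigma$;
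\item the vectors $Q_0\T\alpha_k'$ are orthonormal.
\end{itemize}
In particular, $\|\tilde\Sigma^{1/2}P\|\le2$ with probability tending to one. So the projections in Eq.~\eqref{eq:H} are bounded for $\|\cdot\|_\diamond$, and they change the terms with $k\le k_0$ negligibly.

Given the singular values, $U$ and $Q_0$, the sum of the terms with $k>k_0$ has mean squared $\diamond$-norm
\[
\frac{\|U\|_\diamond^2}s\;\frac{\|Q_0\|_F^2}{s+a}\sum_{k>k_0}\zeta_{k,s}^{-1},
\]
because cross terms vanish by sign symmetry. By Eq.~\eqref{eq:tail},
\[
\Big\|H-\sum_{k\le k_0}\zeta_{k,s}^{-1/2}\,(U\alpha_k)(Q_0\T\alpha_k')\T\Big\|_\diamond\longrightarrow0
\]
in probability as $p\to\infty$, $s\to\infty$ and $k_0\to\infty$, in this order.

\textbf{Step 4: Conclusion.} The largest singular values of $H$ therefore converge jointly in law to $\zeta_k^{-1/2}$. For $x=v$ and $w=1$, we have $\Tr A_1=p^2$, which gives Theorem~\ref{thm:rmt}.

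On the finite-rank sum, the right side of Eq.~\eqref{eq:VH} equals $\sum_{k\le k_0}\zeta_{k,s}/(\zeta_{k,s}+\tau)^2$ up to a negligible error. Thus $\mathcal V_\lambda/(\sigma^2p\chi)\to\Xi_a(\tau)$ in law. Also $\chi=\E[|v|^2/w]\ge1-p^{-c}$, so $\mathcal B_\lambda+\sigma^2=o(p\chi)$.

Finally, let $\lambda=0$ and $a\ge0$. When $X$ has full column rank, $\mathcal V_0$ is invariant under invertible linear maps of $x$. Replacing $x$ by $\Sigma_w^{-1/2}x$ makes $A_1=I$ and preserves $v$, $w$ and $A_2$. So the condition on $A_1$ is not needed. \qed

\section{Verification for Quantum Feature Maps}\label{app:maps}
As in Appendix~\ref{app:slice}, (A3) says that the operator with kernel $p(v\cdot v')^2$, compressed to mean-zero functions, has norm at most $1-g$.

\subsection{Two Analytic Tools}
The first tool is a Hausdorff--Young inequality on discrete cubes. Inequalities of this type are studied in Refs.~\cite{CKS,SS}. We prove the form that we need.

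\begin{lemma}\label{lem:HY}
For all $K,D\ge1$, there is an even $r$ such that, for every $d$, every $f\colon\{-K,\dots,K\}^d\to\mathbb C$, and $\phi$ uniform on the torus,
\[
\E\Big|\sum_\omega f_\omega e^{i\omega\cdot\phi}\Big|^r\le\|f\|_1^{r-D}\|f\|_\infty^D .
\]
\end{lemma}
\begin{proof}
Denote the sum by $\hat f$. Let $1/t=1-D/r$, with $r$ so large that $t\le3/2$. It suffices to prove $\|\hat f\|_{L^r}\le\|f\|_t$. Since $t\le r$, Minkowski's inequality reduces this by induction to $d=1$.

As $r$ is even, we may assume $f\ge0$. Shift and scale so that the largest coefficient is $f_0=1$. Let $\delta$ be the second largest, $M=2K+1$, and $\delta_0=(2rM^2)^{-2}$.

Suppose $\delta\le\delta_0$. Expand $|\hat f|^r$ in $\hat f-1$ and its conjugate. The linear terms have mean zero, so
\[
\E|\hat f|^r\le1+(rM\delta)^2\le1+\tfrac r2\delta^{3/2}\le(1+\delta^t)^{r/t}\le\|f\|_t^r .
\]

Suppose $\delta>\delta_0$, and let $\mu=f/\|f\|_1$. For some integer $j\ne0$, we have $|\hat\mu|^2\le1-2\delta M^{-2}(1-\cos j\phi)$. Hence $\E|\hat\mu|^r\le e^{-\psi(r\delta/M^2)}$, where $\psi(z):=-\log\E e^{-z(1-\cos\phi)}$. This function is concave, increasing and unbounded, with $\psi(0)=0$.

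Jensen's inequality gives $\|\mu\|_t^r\ge e^{-D\mathsf H}$, where the entropy $\mathsf H$ of $\mu$ is at most $C_K\delta\log(e/\delta)$. So we need $\psi(r\delta/M^2)\ge DC_K\delta\log(e/\delta)$. For $\delta\ge r^{-1/2}$, this holds for large $r$ because $\psi$ is unbounded. For $\delta_0<\delta<r^{-1/2}$, concavity bounds the left side below by $\delta\sqrt r\,\psi(\sqrt r/M^2)$, while the right side is $O(\delta\log r)$.
\end{proof}

The second tool gives a spectral gap without any knowledge of $\Sigma_w$. For a unit vector $v$ and a symmetric $F$, put $f:=v\T Fv$ and $\varrho:=|Fv-fv|$. Evaluating $v\T Fv'$ in two ways gives
\begin{equation}
|f-f'|\,|v\cdot v'|\le\varrho+\varrho'.\label{eq:res}
\end{equation}

\begin{lemma}\label{lem:poin}
Let $P(\theta)$ be a nowhere vanishing real vector-valued trigonometric polynomial of degree at most $K$. Let $v=P/|P|$, with $\theta$ uniform. Then $\Var f\le C_K\E\varrho^2$.
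\end{lemma}
\begin{proof}
By the Fej\'er--Riesz theorem, $|P(\theta)|$ is a constant times a product of at most $2K$ factors $|e^{i\theta}-z_k|$. Let $\delta(\theta)$ be the minimum of these factors and $1$. It is $1$-Lipschitz, and $\{\delta\le t\}$ has length at most $C_Kt$.

Fix a large $R=R(K)$, and let $I_\theta$ be the arc $|\theta'-\theta|\le R\delta(\theta)$. On this arc, $|P(\theta')|\le(1+R)^{2K}|P(\theta)|$. By the Tur\'an--Nazarov inequality~\cite{naz}, a trigonometric polynomial of degree $K$ has modulus at least $c_K$ times its supremum on an arc, on nine tenths of that arc. Apply this to $\theta'\mapsto v(\theta)\cdot P(\theta')$. By Eq.~\eqref{eq:res},
\begin{equation}
|f(\theta)-f(\theta')|\le C\big(\varrho(\theta)+\varrho(\theta')\big)\quad\text{for nine tenths of the }\theta'\in I_\theta.\label{eq:nine}
\end{equation}

Let $E_0=\{\delta\ge\pi/R\}$, which covers at least half of the circle. For $\theta\in E_0$, the arc $I_\theta$ is the whole circle. Comparing two points of $E_0$ through a common $\theta'$ gives $\|\tilde f\|_{L^2(E_0)}\le C\|\varrho\|_2$, where $\tilde f$ is $f$ minus its mean on $E_0$.

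For $\theta\notin E_0$, let $J_\theta$ consist of the $\theta'$ in Eq.~\eqref{eq:nine} with $\delta(\theta')\ge\delta(\theta)$. Its length is at least $R\delta(\theta)$. Let $\mathcal T$ be the operator that averages over $J_\theta$. Its kernel has row integrals one.

If $\theta'\in J_\theta$, then $\delta(\theta')/(R+1)\le\delta(\theta)\le\delta(\theta')$. A dyadic decomposition in $\delta(\theta)$ bounds the column integrals by $C_KR^{-1}\log(R+2)\le1/4$. Schur's test gives $\|\mathcal T\|\le1/2$.

Outside $E_0$, we have $|\tilde f|\le\mathcal T|\tilde f|+C(\varrho+\mathcal T\varrho)$. Therefore $\|\tilde f\|_2\le\frac12\|\tilde f\|_2+C\|\varrho\|_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:maps}}
\paragraph{Product Encodings\,:} Let $w_1$ and $v_1$ be the one-site Tyler weight and vector, in dimension $p_1$. Then $w=\prod_jw_1(u_j)$ gives $v=\bigotimes_jv_1(u_j)$, so $|v|=1$ and $\chi=\chi_1^n$.

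Almost surely, $0<|v_1\cdot v_1'|<1$. Hence $\E(v_1\cdot v_1')^r\le p_1^{-3}$ for a large even $r$, which proves (A2). The kernel $p_1(v_1\cdot v_1')^2$ is almost everywhere positive and defines a positive semidefinite Markov operator of finite rank. So it has a spectral gap. Its tensor powers have the same gap, which proves (A3).

Each $A_i$ is the $n$th tensor power of a fixed positive definite matrix of size at least two. This gives Assumption~\ref{as:2}.

\paragraph{Shallow Entangling Circuits\,:} The features are analytic in the input, so hyperplanes have probability zero and Tyler's weight exists. By uniqueness, it does not depend on the $R_j$.

The Pauli strings with a given support span an absolutely irreducible representation of $SO(3)^n$, and different supports give inequivalent representations. So the effective space is a sum of these sectors, and $\Sigma$ and $\Sigma_w$ are scalar on each. Write $\langle P\rangle=\Tr[\rho P]$ and $\xi_P=\E[w\langle P\rangle^2]$. Then $v_P^2=w\langle P\rangle^2/(p\xi_P)$ when $\xi_P>0$, and we put $v_P=0$ otherwise.

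\emph{Low-weight strings carry little mass.} Let $P$ have weight $|P|$ and $\xi_P>0$. At most $k=4^L|P|$ qubits have a backward light cone that meets that of $P$. For strings $Q$ on the remaining qubits, $\langle PQ\rangle=\langle P\rangle\langle Q\rangle$. Hence $\xi_{PQ}\le\xi_P$ and $v_{PQ}^2\ge v_P^2\langle Q\rangle^2$.

Since the state is pure, its reduction to the remaining qubits has purity at least $2^{-k}$. So $\sum_Q\langle Q\rangle^2\ge2^{n-2k}$, and $|v|=1$ gives $v_P^2\le2^{-n+2k}$. Counting strings, for a small fixed $\varepsilon>0$ we obtain
\begin{equation}
\sum_{|P|\le\varepsilon n}v_P^2\le2^{-n/2}\quad\text{almost surely.}\label{eq:low}
\end{equation}
Also $\sum_Q\xi_{PQ}\ge2^{n-2k}\xi_P$. So at least $2^{n-2k}$ strings satisfy $0<\xi_{PQ}\le\xi_P$. Taking $P=I$ shows that $2^n\le p\le4^n$.

\emph{Assumption~\ref{as:2}.} For $|P|>\varepsilon n$, the corresponding eigenvalue of either matrix has multiplicity at least $3^{\varepsilon n}$. Let $|P|\le\varepsilon n$. By the count above, $A_1$ has at least $2^{n/2}$ eigenvalues as large as the one at $P$. The eigenvalue of $A_2$ at $P$ is $p\,\E[v_P^2/w]\le2^{-n/2}\Tr A_2$.

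\emph{Condition (A2).} Fix $\theta$. Then $v=O(R)v_0$, where $O(R)=\bigotimes_j(1\oplus R_j)$ acts on $(\R^4)^{\otimes n}$ and $R_j$ is viewed in $SO(3)$. Choose a coordinate axis at each site. Decompose $v_0=\sum_\omega v_\omega$ into the complex weight spaces, $\omega\in\{-1,0,1\}^n$, of the rotations about these axes.

Let $J_1,J_2,J_3$ be the one-site generators. Let $\mathsf K$ be the average over $\alpha$ of the projections onto $\ker(J_\alpha\otimes I-I\otimes J_\alpha)$. The mean of $\sum_\omega|v_\omega|^4$ over all choices of axes is $\langle v_0\otimes v_0,\mathsf K^{\otimes n}\,v_0\otimes v_0\rangle$.

A vector in all three kernels is killed by the commutators, hence by each $J_\alpha\otimes I+I\otimes J_\alpha$. So it is invariant in each factor separately. Thus $\mathsf K\preceq(\kappa I+(1-\kappa)\Pi_0)\otimes I$ for some $\kappa<1$, where $\Pi_0$ projects onto the identity Pauli. By Eq.~\eqref{eq:low}, the mean is at most $\sum_P\kappa^{|P|}v_P^2\le e^{-4c_1n}$ for a fixed $c_1>0$. So some choice of axes gives $\max_\omega|v_\omega|\le e^{-c_1n}$.

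Haar measure is unchanged if we first rotate about these axes by independent uniform angles $\phi_j$. For fixed $R$ and unit $h$, we then have $h\cdot v=\sum_\omega f_\omega e^{i\omega\cdot\phi}$, with $\|f\|_1\le1$ and $\|f\|_\infty\le e^{-c_1n}$. Lemma~\ref{lem:HY} with a large $D$ gives $\E(h\cdot v)^r\le4^{-3n}\le p^{-3}$. Take $h=v'$.

\emph{Condition (A3).} Condition on all inputs but one. We claim that the conditional variance of $f$ is at most $C$ times the conditional mean of $\varrho^2$. For an angle, this follows from Lemma~\ref{lem:poin} with $P=\Sigma_w^{-1/2}x$, since the density is bounded above and below.

For a rotation, $\|R_j-R_j'\|\le1$ implies $v\cdot v'\ge1/2$. Averaging over this neighborhood has a spectral gap on the compact connected group $SO(3)$. So Eq.~\eqref{eq:res} gives the claim.

There are $O(n)$ inputs, so the Efron--Stein inequality gives $\Var f\le Cn\,\E\varrho^2$. Since $\E f^2+\E\varrho^2=\E|Fv|^2=\|F\|_F^2/p$, (A3) holds with $g=1/(Cn+1)=p^{-o(1)}$.

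\paragraph{Commuting Encodings\,:} The space of functions $u\mapsto\Tr[\rho(u)O]$ is translation invariant. So its complexification is spanned by the characters in a set $\Omega\subset\{-K,\dots,K\}^d$ of size $p$. With $w=1$,
\[
v(u)\cdot v(u')=p^{-1}\sum_{\omega\in\Omega}e^{i\omega\cdot(u-u')}.
\]
Thus $|v|=1$, and Lemma~\ref{lem:HY} with $D=3$ gives (A2).

The kernel $p(v\cdot v')^2$ has eigenvalues $|\Omega\cap(\Omega+\omega)|/p$. For $\omega\ne0$, the set $\Omega$ splits into maximal progressions of step $\omega$, each of length at most $2K+1$. So (A3) holds with $g=1/(2K+1)$.

Finally, $A_2=I$, and $\Tr\Sigma=1$ implies $\Tr A_1\ge p^2$. Together with $\|A_1\|\le p^{2-c}$, this gives Assumption~\ref{as:2}.

\paragraph{Approximate Designs\,:} Let $d=2^n$. For Haar states, $p=d^2$, and $\Sigma$ has the eigenvalue $1/d$ once and $1/(d(d+1))$ otherwise. With $w=1$,
\[
v\cdot v'=\big((d+1)\Tr[\rho\rho']-1\big)/d .
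\]
Thus $|v|=1$. Since $\E\Tr[\rho\rho']^k\le k!\,d^{-k}$, we get $\E(v\cdot v')^6=O(p^{-3})$. By the same bound, the kernel $p(v\cdot v')^2$ has Hilbert--Schmidt norm $O(1)$.

This kernel is unitarily invariant. Every nonconstant irreducible component of $L^2(\mathbb{CP}^{d-1})$ has dimension at least $d^2-1$. So its norm on mean-zero functions is $O(1/d)$.

Now change $\E\rho^{\otimes6}$ by $2^{-C_0n}$ in trace norm. Then $\Sigma^{-1/2}$, $|v|^2$, and the quantities in (A2) and (A3) change by at most $d^{O(1)}2^{-C_0n}$. For large $C_0$, both assumptions remain true. \qed

\subsection{Proof of Corollary~\ref{cor:tpa}}
(i) A hyperplane contains $(1,\cos\theta,\sin\theta)$ for at most two angles modulo $2\pi$. So Theorem~\ref{thm:maps}(a) applies, with $p=3^n$. We have $\chi_1=1$ exactly when the one-site form $x\T\Sigma_1^{-1}x$ is constant on the support, and hence on the circle. This means $\Sigma_1=\operatorname{diag}(\alpha,\beta,\beta)$, which is equivalent to $\E e^{i\theta}=\E e^{2i\theta}=0$.

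(ii) The wrapped Cauchy law is a M\"obius image of the uniform law. With $t'=\sqrt{t^2-1}$ and $\phi$ uniform,
\[
(1,\cos\theta,\sin\theta)=\frac{(t+t'\cos\phi,\;t'+t\cos\phi,\;\sin\phi)}{t+t'\cos\phi}\quad\text{in law.}
\]
The numerator is an invertible linear image of $(1,\cos\phi,\sin\phi)$. So Tyler's weight is proportional to $(t+t'\cos\phi)^2$, and
\[
\chi_1=\E(t+t'\cos\phi)^2\cdot\E(t+t'\cos\phi)^{-2}=\frac{3t^2-1}2\cdot t .
\]

(iii) Modulo $2\pi$, each angle has density $1+O(e^{-n^2})$ relative to the uniform law. So the whole training sample is within total variation distance $O(n3^ne^{-n^2})$ of a uniform one. The two population covariances agree up to a factor $1+o(1)$ in the semidefinite order. For uniform angles, $w=1$ and $\Sigma=\operatorname{diag}(\frac12,\frac14,\frac14)^{\otimes n}$, so $\Tr\Sigma^{-1}=10^n$. Apply Theorem~\ref{thm:main}. \qed

\end{document}
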